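# Order versus Convergence Rate in Online Exact Identification of Linear Systems under Spectrally Separated Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrumental variables based estimator of Glushchenko and Lastochkin identifies a perturbed linear plant exactly and online, but its perturbation bound decays only as $1/t$. This study determines how far an estimator with $k$ states can improve that rate. The plant is stable, of order $n$, in steady state and driven by $n$ sinusoids. The perturbation is bounded, and its spectrum keeps a known distance from the input frequencies. Estimators may be nonlinear and time-varying and may use a sliding window of any fixed width. They must be differentiable in the data and have asymptotically unit sensitivity to the parameters.

It is proved that for $k\le 2n$ the gain from the perturbation to the estimate is never summable in time, whereas $2n+1$ states can make it decay exponentially. As $k\to\infty$, the best exponent is $\kappa\,(1-(d+o(1))\ln k/k)$. Here $\kappa$ is the offline exponent and $d$ is the number of input spectral lines that determine it. The lower bound rests on a Wronskian argument.

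## I. Introduction

An online estimator must give an estimate at every instant and must compress the past into finitely many states. Under a persistent perturbation the classical laws generally keep the parameter error bounded without removing it.

Glushchenko and Lastochkin [1] removed this error for linear plants. They combined instrumental variables, a sliding window, averaging [2], and dynamic regressor extension and mixing (DREM). Their basic admissible case is a multisine input and a multisine perturbation with no common frequency. The perturbation in their final regression is bounded by $O(1/t)$, and raising the rate heads their list of open tasks. The later laws [3], [4] converge to an adjustable neighbourhood of the true parameters. Internal model designs need a model of the perturbation, and their order grows with its number of harmonics.

Offline, much faster rates are known. Chebyshev and prolate windows suppress separated frequencies exponentially in the record length [5], [6], and smooth weights accelerate averages of quasi-periodic signals [7]. Such a window is designed for one terminal time, and another terminal time requires another pass over the data. This leaves two problems.

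**MP1.** How many states are needed to improve the rate $1/t$?

**MP2.** How much of the offline exponent $\kappa$ can $k$ states retain?

Both are answered here for a steady-state plant of order $n$, an input of $n$ sinusoids and a known spectral separation. For the regular estimators defined in Section II, the gain from the perturbation to the estimate has the following properties.

**P1)** With at most $2n$ states it is not summable, whatever fixed sliding window is added. The rate $1/t$ is attained with $2n$ states.

**P2)** With $2n+1$ states it can decay exponentially.

**P3)** Its best exponent with $k$ states is $\kappa(1-(d+o(1))\ln k/k)$, with an explicit integer $d\le2n$.

For the multisine perturbations of [1], a variant with $2n+1$ states converges exponentially without the steady-state assumption and without knowing the separation.

The construction runs several windows on a geometric timetable. This timetable comes from the scheduling of contract algorithms [8], where it is optimal among schedules [9]. Several accumulators are also used for anytime averaging in [10]. Scheduling lower bounds do not apply to estimators, which can combine, reuse and read unfinished integrals.

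The main contribution is therefore the lower bound in P3. It starts from the classical fact that the order bounds the rank of the map from past data to future outputs, which is used for prescribed kernels in [11]. Here the kernels are not prescribed, so the rank must be bounded for all nearly optimal ones. This is done by estimating a Wronskian from both sides, in the spirit of Cartan's second main theorem [12].

Section II states the problem, and Section III reviews averaging and windowing. Section IV contains the main result, and Section V gives an example. Two proofs are placed in the Supplementary Material at the end.

**Notation and Definitions.** We write $\hat K(z)=\int K(\tau)e^{-jz\tau}d\tau$, $\mathbb C_+=\{\operatorname{Im}z>0\}$, $\partial=\partial/\partial z$ and $\|F\|_E=\sup_E|F|$. The spectrum of a bounded signal is the support of its distributional Fourier transform. Constants $C$ may change from line to line.

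$W(F_1,\dots,F_m)$ denotes the Wronskian. Put $W_0=1$, $W_l=W(F_1,\dots,F_l)$, $\phi_l=W_l/W_{l-1}$ and $X_l=W(F_1,\dots,F_{l-1},g)$. The classical identities of Jacobi and Frobenius read

$$
\frac{W(F_1,\dots,F_m,g)}{W_m}
=g\prod_{l=1}^m\Big(\frac{X_l'}{X_l}-\frac{W_l'}{W_l}\Big)
=\Big(\partial-\frac{\phi_m'}{\phi_m}\Big)\cdots\Big(\partial-\frac{\phi_1'}{\phi_1}\Big)g. \tag{1}
$$

## II. Problem Statement

The plant and the multisine input are those of [1]:

$$
y=G(\theta,s)[u+f],\qquad G=\frac{Z(\theta,s)}{R(\theta,s)},\qquad u=\sum_{i=1}^n\rho_i\sin\omega_it. \tag{2}
$$

Here $s=d/dt$, $R$ is monic and Hurwitz of degree $n$, $\deg Z<n$, and $Z,R$ are coprime. The vector $\theta\in\mathbb R^{2n}$ lists their coefficients. The $\rho_i$ are nonzero, and the $\omega_i$ are positive and distinct.

Let $S=\{\pm\omega_1,\dots,\pm\omega_n\}$. Fix $\delta>0$ smaller than half the least distance between points of $S$.

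**Assumption 1.** The perturbation $f$ is bounded on $\mathbb R$, and its spectrum lies in $E=\{\omega\in\mathbb R:\operatorname{dist}(\omega,S)\ge\delta\}$.

**Assumption 2.** The plant is in steady state: $y$ is the solution of (2) that is bounded on $\mathbb R$. It is measured for $t\ge0$.

Both assumptions are in force everywhere except in Proposition 2.

**Definition 1.** An *estimator of order $k$* is a system

$$
\dot x=g(t,x,y_t),\qquad \hat\theta=h(t,x,y_t),\qquad x(0)=x_0\in\mathbb R^k, \tag{3}
$$

where $y_t$ is the record of $y$ on $[\max\{0,t-L\},t]$ and $L\ge0$ is any fixed width. The state may be reset at prescribed isolated instants. The design may depend on $u$ and $\delta$.

**Definition 2.** The estimator is *regular* at $\theta$ if two conditions hold along the trajectory with $f=0$.

1. For all $\sigma\le t$, $x(t)$ and $\hat\theta(t)$ are Fréchet differentiable functions of $x(\sigma)$ and of the record of $y$ on $[\max\{0,\sigma-L\},t]$, taken with the uniform norm.
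2. $\partial\hat\theta(t;\theta,0)/\partial\theta\to I_{2n}$ as $t\to\infty$.

The *gain* of the estimator is

$$
\Gamma(t)=\sup_{0<\|f\|_\infty\le1}\frac{|\hat\theta(t;\theta,f)-\hat\theta(t;\theta,0)|}{\|f\|_\infty},
$$

and its *exponent* is $\liminf_{t\to\infty}t^{-1}\ln(1/\Gamma(t))$.

**Goal:** to determine how fast $\Gamma$ can decay, and in particular the supremum $\kappa_k$ of the exponents of estimators of order $k$ that are regular at $\theta$.

**Remark 1.** The law of [1] has the form (3), with $L$ equal to its window width. Its delayed regressor is produced by a copy of its filters driven by $y(t-L)$. Known functions of time, such as its instrument, are not counted as states.

## III. Overview of Averaging and Windowing

Let $\zeta(t)\in\mathbb R^{2n}$ list the signals $\sin\omega_it$ and $\cos\omega_it$. Then

$$
y=\zeta^\top\alpha+w,\qquad w=Gf,
$$

where $\alpha$ lists the real and imaginary parts of $\rho_iG(j\omega_i)$. The signal $w$ has spectrum in $E$, and $\|w\|_\infty\le C\|f\|_\infty$.

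The relations $Z(j\omega_i)=G(j\omega_i)R(j\omega_i)$ form a square linear system $\Phi(\alpha)\theta=Y(\alpha)$. A null vector of $\Phi(\alpha)$ gives polynomials $Z_1,R_1$ of degree less than $n$ such that $Z_1R-R_1Z$ vanishes at $2n$ points. This polynomial is then zero, and coprimeness forces $R_1=Z_1=0$. Hence the mixing step

$$
\hat\theta=\frac{\operatorname{adj}\{\Phi(\hat\alpha)\}\,Y(\hat\alpha)}{\det\{\Phi(\hat\alpha)\}} \tag{4}
$$

is smooth near $\hat\alpha=\alpha$, and it suffices to estimate $\alpha$. We set $\hat\theta=0$ where (4) is undefined.

Plain averaging uses $2n$ states:

$$
\dot x=\zeta y,\qquad x(0)=0,\qquad \hat\alpha=\Big(\int_0^t\zeta\zeta^\top d\tau\Big)^{-1}x. \tag{5}
$$

The signal $\zeta w$ has no spectrum in $(-\delta,\delta)$. By Bohr's inequality its integrals are at most $C\|w\|_\infty/\delta$. Thus (4), (5) is regular and has $\Gamma(t)=O(1/t)$.

The best windows are governed by a Martin function of the domain $\Omega=\mathbb C\setminus E$ (see [13]). This is the continuous function $H$ on $\mathbb C$ that vanishes on $E$, is positive and harmonic in $\Omega$, and satisfies

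$$
0\le H(z)-\max\{\operatorname{Im}z,0\}\le C .
$$

For a single gap $(-a,a)$ it equals $\frac12(\operatorname{Re}\sqrt{a^2-z^2}+\operatorname{Im}z)$. The general case is obtained from this one by solving a Dirichlet problem with bounded data. The maximum principle gives

$$
H(z)-H(\bar z)=\operatorname{Im}z,\qquad H(-\bar z)=H(z),\qquad H(\omega_i)\ge\delta/2 .
$$

Since $E$ is a finite union of intervals, $H(z)\le C\operatorname{dist}(z,E)^{1/2}$ when this distance is at most $1$. Define

$$
M(z)=H(z)+H(\bar z),\qquad \kappa=\min_{\nu\in S}H(\nu).
$$

The lines $\nu_1,\dots,\nu_d\in S$ at which $H=\kappa$ are called *critical*. Their number $d$ is even, and $2\le d\le2n$.

**Lemma 1.** *Let $F$ be entire, with $F=O(e^{b\operatorname{Im}z})$ in the upper half-plane and $F=O(e^{a\operatorname{Im}z})$ in the lower one. Then*

$$
\ln|F(z)|\le\ln\|F\|_E+bH(z)-aH(\bar z).
$$

*Proof.* The left side minus the right side is subharmonic and bounded above in $\Omega$, and nonpositive on $E$. The extended maximum principle applies. ∎

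The lemma applies to the transform of a function supported in $[a,b]$. It also applies to a Wronskian of such transforms, with the sums of the endpoints in place of $a$ and $b$. If all supports lie in $[0,t]$, $t\ge2$, then Lemma 1 and Cauchy's estimate on circles of radius $t^{-2}$ give

$$
\|W(F_1,\dots,F_m)\|_E\le t^{C(m)}\prod_l\|F_l\|_E. \tag{6}
$$

**Proposition 1.** *Let $\omega_i$ be the frequency of $\zeta_l$. For every $a\ge0$ and all large $T$ there is a real smooth window $K$, supported in $[a,a+T]$ and independent of $\theta$, such that*

$$
\Big|\int Ky\,d\tau-\alpha_l\Big|\le T^Ce^{-H(\omega_i)T}\|w\|_\infty .
$$

This is a multi-gap version of the classical Chebyshev window. A proof is included in the Supplementary Material.

Thus stored data give the exponent $\kappa$, while (5) gives only $1/t$. The next section describes what lies between them.

## IV. Main Result

Subsection A constructs the estimators. Subsection B reduces an arbitrary regular estimator to a family of kernels. Subsections C and D prove the two lower bounds, and Subsection E extends them to the worst-case error of estimators with linear state equations. Throughout, $\pi_0$ is a fixed smooth probability density supported in $[0,1]$, with $\hat\pi_0\ne0$ on $S$.

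### A. Exponentially convergent estimators

For $k>p$ put

$$
\varrho(p,k)=\Big(1-\frac pk\Big)\Big(\frac pk\Big)^{p/(k-p)} .
$$

**Theorem 1.** *For every $k>2n$,*

$$
\kappa_k\ge\varrho(2n,k)\,\kappa,\qquad\text{and in particular}\qquad \kappa_{2n+1}\ge\frac{\kappa}{e(2n+1)} .
$$

*As $k\to\infty$, $\kappa_k\ge\kappa(1-d\ln k/k-O(1/k))$. These bounds are achieved by estimators that do not depend on $\theta$, have linear state equations and $L=0$, and are exact after a finite time when $f=0$.*

*Proof.* Suppose that $p$ entries of $\alpha$ are to be estimated with $k$ states. Following [8], put $q=(k/p)^{1/(k-p)}$ and $T_m=q^m$.

For each large $m$, reset state number $m \bmod k$ to zero at time $T_{m-k+p}$. On $[T_{m-k+p},T_m]$ let it integrate $Ky$, where $K$ is the window of Proposition 1 for entry number $m\bmod p$. The state then holds its value until its next reset at $T_{m+p}$. At that instant the next window for the same entry is complete.

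A value in use at time $t<T_{m+p}$ therefore comes from a window of length

$$
T_m-T_{m-k+p}\ge(q^{-p}-q^{-k})\,t=\varrho(p,k)\,t .
$$

Taking $p=2n$ and applying (4) proves the first claim.

For the second, note that $H>\kappa$ at the noncritical lines. A fixed number $k_0$ of states therefore estimates their $2n-d$ entries with exponent at least $\kappa$. The remaining states estimate the critical entries with exponent at least $\varrho(d,k-k_0)\kappa$, and $\varrho(d,k-k_0)=1-d\ln k/k+O(1/k)$. ∎

Other windows remove the need to know $\delta$.

**Proposition 2.** *There is an estimator of order $2n+1$, depending only on $u$, whose error tends to zero exponentially for every plant (2), every initial state, and every finite sum of sinusoids $f$ with no frequency in $S$. The exponent may depend on the plant and on $f$.*

*Proof.* Keep the timetable. Let $Q_i$ be the Lagrange polynomial on $S$ for the node $\omega_i$, and define a function supported in $[a,a+T]$ by

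$$
\hat K(z)=Q_i(z)\,\hat\pi_0(z-\omega_i)^{\lfloor T\rfloor}e^{-ja(z-\omega_i)} .
$$

The windows $2\operatorname{Re}K$ and $2\operatorname{Im}K$ extract the two entries of $\alpha$ at $\omega_i$. The norms $\|K\|_1$ are bounded, because all derivatives can be placed on one convolution factor.

Since $|\hat\pi_0|<1$ on $\mathbb R\setminus\{0\}$, each harmonic of $f$ contributes $O(e^{-cT})$ for some $c>0$. The plant transient contributes $O(e^{-ca})$. Both $a$ and $T$ are at least a fixed fraction of $t$. ∎

### B. The kernels of an estimator

**Proposition 3.** *Consider a regular estimator of order $k$. For all large $t$ there are smooth complex functions $K_{t,\nu}$, $\nu\in S$, supported in $[0,t+1]$, with the following properties.*

**K1)** *$\hat K_{t,\nu}$ equals $1$ at $\nu$ and $0$ at the other points of $S$.*

**K2)** *$\|\hat K_{t,\nu}\|_E\le C\,\Gamma(t)$.*

**K3)** *For each $\sigma>L$, the restrictions to $[0,\sigma-L)$ of all $K_{t,\nu}$ with $t\ge\sigma$ span a space of dimension at most $k$.*

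*Proof.* The derivative of $\hat\theta(t)$ with respect to $y$ is a vector measure $\mu_t$ on $[0,t]$. A variation of $y$ supported in $[0,\sigma-L)$ affects $\hat\theta(t)$, $t\ge\sigma$, only through $x(\sigma)$. By the chain rule, the entries of the measures $\mu_t$ have property K3.

Sinusoidal perturbations with amplitude tending to zero give $|G(j\omega)|\,|\hat\mu_t(\omega)|\le2\Gamma(t)$ on $E$.

For $f=0$, $\partial y/\partial\theta$ is a fixed combination of the functions $e^{-j\nu\tau}$, $\nu\in S$. Hence $\partial\hat\theta/\partial\theta=B_tB$, where $B$ is a constant square matrix and $B_t$ has columns $\hat\mu_t(\nu)$. Regularity gives $B_t^{-1}\to B$.

Let $Z_0$ be $Z$ with its zeros in $jS$ removed, and put $\psi=Z_0(s)\pi_0$. Then $\hat\psi\ne0$ on $S$, and $|\hat\psi(\omega)|\le C|G(j\omega)|$ on $E$. Take for $K_{t,\nu}$ the entry of $B_t^{-1}(\mu_t*\psi)$ with index $\nu$, divided by $\hat\psi(\nu)$. This gives K1 and K2. Convolution with $\psi$ is causal, so it preserves K3. ∎

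K1, K2 and Lemma 1 imply $\Gamma(t)\ge C^{-1}e^{-\kappa t}$. Thus $\kappa$ cannot be exceeded with any amount of memory.

### C. Estimators of minimal order

**Theorem 2.** *Every regular estimator of order $k\le2n$, with any window width $L$, satisfies*

$$
\sum_{t=t_0}^\infty\Gamma(t)=\infty\qquad\text{for every integer }t_0\ge0 .
$$

*In particular, $\Gamma(t)=O(t^{-1-\varepsilon})$ is impossible for every $\varepsilon>0$.*

*Proof.* Suppose that the series converges, and let $K_t$ be the column of the $2n$ functions $K_{t,\nu}$.

If $c^\top K_t$ vanishes on $[0,t-L)$, it is supported in an interval of length $L+1$. Lemma 1 at the points of $S$ then gives $|c|\le C|c|\Gamma(t)$, so $c=0$ for large $t$. By K3, $k=2n$, and the restrictions of the entries of $K_t$ form a basis of the space in K3 with $\sigma=t$. Consequently

$$
K_{t+1}=A_tK_t+U_t,\qquad \operatorname{supp}U_t\subset[t-L,t+2].
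$$

In the closed lower half-plane $H(z)\le\min\{C,H(\bar z)\}$. Lemma 1 therefore gives there

$$
|\hat U_t|\le C\big(\Gamma(t+1)+\|A_t\|\Gamma(t)\big).
$$

Evaluation on $S$ gives the same bound for $\|I-A_t\|$. Hence $A_t$ is bounded, and both $\|I-A_t\|$ and $\sup|\hat U_t|$ are summable.

It follows that $\hat K_t$ converges uniformly in the closed lower half-plane. The limit is continuous, analytic inside, and zero on $E$. By Schwarz reflection it vanishes identically, which contradicts K1. ∎

Together with (5) and Theorem 1, this proves P1 and P2.

### D. The optimal exponent

Let $0<\eta<1$. A *$(t,\eta)$-block* is a tuple $F_1,\dots,F_d$ of transforms of smooth functions supported in $[0,t]$ such that

$$
F_l(\nu_m)=\delta_{lm},\qquad \|F_l\|_E\le e^{-(1-\eta)\kappa t}.
$$

Put $U=H-(1-\eta)\kappa$ and $W_m=W(F_1,\dots,F_m)$. The *profile* of the block is $v=(v_1,\dots,v_d)$, where

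$$
v_m=\frac{mtU-\ln|W_m|}{\eta t},\qquad v_0=0 . \tag{7}
$$

Each $v_m$ is superharmonic in $\Omega$. By Lemma 1 and (6), $v_m\ge-C\ln t/(\eta t)$. A sequence of blocks is *admissible* if $t\to\infty$ and $\eta t/\ln t\to\infty$.

**Proposition 4.** *The following statements hold.*

**S1)** *Every admissible sequence has a subsequence whose profiles converge in $W^{1,1}_{\rm loc}(\mathbb C_+)$. The set $\mathcal V$ of all such limits is compact.*

**S2)** *For each $v\in\mathcal V$ there are $c_1,\dots,c_d\in[0,1]$ such that, as $r\to\infty$,*

$$
r^{-1}(v_m-v_{m-1})(rz)\to c_m\operatorname{Im}z\quad\text{in }W^{1,1}_{\rm loc}(\mathbb C_+).
$$

The proof is given in the Supplementary Material. Informally, S2 says that far up in $\mathbb C_+$ a block behaves like $d$ pure delays in $[(1-\eta)t,t]$. Blocks whose delay intervals are disjoint cannot cancel each other.

**Theorem 3.** *As $k\to\infty$,*

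$$
\boxed{\;\kappa_k=\kappa\Big(1-(d+o(1))\frac{\ln k}{k}\Big).\;}
$$

*The $o(1)$ is uniform in $\theta$. In particular, $\kappa_k<\kappa$ for every finite $k$.*

*Proof.* Theorem 1 gives one inequality, and the last claim follows because $\kappa_k$ is nondecreasing.

For the other inequality fix $\varepsilon\in(0,1/4)$ and put

$$
\eta=(1-3\varepsilon)\frac{d\ln k}{k},\qquad q=1+(1+\varepsilon)\eta,\qquad N=\Big\lfloor\frac{\ln(1/\eta)}{\ln q}\Big\rfloor .
$$

Suppose that for infinitely many $k$ some estimator of order $k$, regular at some $\theta$, has exponent greater than $(1-\eta)\kappa$.

Put $t_i=\sigma q^i$ for $i=1,\dots,N$. For large $\sigma$, the transforms of $K_{t_i-1,\nu_1},\dots,K_{t_i-1,\nu_d}$ form a $(t_i,\eta)$-block. Denote its Wronskians by $W^i_m$. For each $k$, let $\sigma\to\infty$ along a sequence on which the profile of block $i$ converges to some $v^i\in\mathcal V$, for every $i$.

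*Step 1: a region that does not depend on $k$.* Let $D_r$ be the disc $|z-2jr|\le r$. The function $H-\operatorname{Im}z$ is bounded and harmonic in $\mathbb C_+$, so $\partial H\to\partial\operatorname{Im}z$ uniformly on $D_r$ as $r\to\infty$. For a profile $v$ and large $r$, define on $D_r$

$$
\beta_m=\frac{\partial(v_m-v_{m-1})}{\partial H},\qquad \Delta=\sum_{m=1}^d\operatorname{dist}(\beta_m,[0,1]).
$$

Let $J_r(v)$ be the mean of $\min\{1,\Delta\}$ over $D_r$. This functional is continuous in $W^{1,1}_{\rm loc}$. By S2, $J_r(v)\to0$ as $r\to\infty$ for each $v\in\mathcal V$.

Pass to a subsequence of $k$ along which the empirical distributions of $v^1,\dots,v^N$ converge weakly on the compact set $\mathcal V$. Dominated convergence for the limit distribution gives one $r$ such that

$$
\frac1N\sum_iJ_r(v^i)<\frac{\varepsilon^2}{16}
$$

for all large $k$ in the subsequence. Fix this $r$. By compactness there is $C_0$ such that the mean of $|v_d|$ over $D_r$ is less than $C_0$ for all $v\in\mathcal V$.

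In Steps 2–4, $k$ is fixed and large, and $\sigma\to\infty$.

*Step 2: a point at which the blocks are separated.* Call $i$ *good* at $z$ if the profile of block $i$ satisfies

$$
\Delta(z)<\varepsilon/4,\qquad v_d(z)<C_1:=4C_0/\varepsilon .
$$

For large $\sigma$, Markov's inequality shows that the mean over $D_r$ of the fraction of indices that are not good is less than $\varepsilon/2$. Thus on at least half of $D_r$ there are at least $(1-\varepsilon)N$ good indices.

By (7), the meromorphic functions

$$
\lambda_{i,m}:=\frac1\sigma\Big(\ln\frac{W^i_m}{W^i_{m-1}}\Big)'=2q^i\,\partial H\,(1-\eta\beta_{i,m}) \tag{8}
$$

converge in $L^1$ on a neighbourhood of $D_r$. Continuity of translation in $L^1$ implies that

$$
\int_{|\xi|<1}|\lambda_{i,m}(z+\xi/\sigma)-\lambda_{i,m}(z)|\,dA(\xi) \tag{9}
$$

tends to zero in $L^1(D_r)$ as a function of $z$. We can therefore choose points $z_\sigma\in D_r$ with at least $(1-\varepsilon)N$ good indices, at which all the integrals (9) tend to zero.

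Pass to a subsequence on which $z_\sigma$ converges, the set $\mathcal I$ of good indices is constant, and $\lambda_{i,m}(z_\sigma)\to\lambda^*_{i,m}$ for $i\in\mathcal I$. By (8), with $\partial H$ taken at the limit point,

$$
\operatorname{Re}\frac{\lambda^*_{i,m}}{2\partial H}\in q^i\Big[1-\eta-\frac{\varepsilon\eta}4,\;1+\frac{\varepsilon\eta}4\Big].
$$

For small $\eta$ these intervals are pairwise disjoint. Hence different good blocks have no $\lambda^*$ in common.

*Step 3: lower bound for the joint Wronskian.* For $i\in\mathcal I$, the logarithmic derivative of $\xi\mapsto W^i_m(z_\sigma+\xi/\sigma)$ converges to a constant in $L^1(|\xi|<1)$. Its $\bar\partial$-derivative is $\pi$ times the counting measure of the zeros, and it tends to zero as a distribution. So eventually there are no zeros in $|\xi|<1/2$. There the functions $\lambda_{i,m}(z_\sigma+\xi/\sigma)$ are analytic and converge locally uniformly to $\lambda^*_{i,m}$.

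By (1), in the variable $\xi$, block $i$ spans the kernel of $(\partial_\xi-\lambda_{i,d})\cdots(\partial_\xi-\lambda_{i,1})$. Take the basis of this kernel whose Wronskian matrix at $\xi=0$ is the identity. It converges, with all derivatives, to a basis of the kernel of $\prod_m(\partial_\xi-\lambda^*_{i,m})$.

These limit operators have constant coefficients and are pairwise coprime. The joint Wronskian of the limit bases is therefore nonzero at $\xi=0$.

Let $\mathcal W$ be the Wronskian, in $z$, of all $d|\mathcal I|$ functions of the good blocks. Undoing the changes of basis and of variable gives $|\mathcal W(z_\sigma)|\ge c\prod_{i\in\mathcal I}|W^i_d(z_\sigma)|$, with $c>0$ independent of $\sigma$. By (7),

$$
\ln|\mathcal W(z_\sigma)|\ge\sum_{i\in\mathcal I}\big(d\,t_iU(z_\sigma)-C_1\eta t_i\big)-o(\sigma). \tag{10}
$$

*Step 4: upper bound from the order.* By K3, a constant change of basis makes at least $d|\mathcal I|-k$ of the kernels vanish on $[0,\sigma-L)$. This change multiplies $\mathcal W$ by a nonzero constant. So $\mathcal W$ satisfies the growth hypothesis of Lemma 1 with

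$$
a=(d|\mathcal I|-k)(\sigma-L),\qquad b=d\sum_{i\in\mathcal I}t_i .
$$

Estimating $\|\mathcal W\|_E$ by (6) in the original basis, we obtain

$$
\ln|\mathcal W(z_\sigma)|\le\sum_{i\in\mathcal I}d\,t_iU(z_\sigma)-(d|\mathcal I|-k)\,\sigma H(\bar z_\sigma)+o(\sigma). \tag{11}
$$

*Step 5: comparison.* The function $H(\bar z)$ has a positive minimum on $D_r$, and $\sum_{i\le N}\eta q^i\le2/\eta$. Thus (10) and (11) give

$$
k\ge d(1-\varepsilon)N-C_2/\eta ,
$$

where $C_2$ does not depend on $k$. Now $1/\eta=o(k)$ and $dN\sim k/((1+\varepsilon)(1-3\varepsilon))$. Letting $k\to\infty$ yields $(1+\varepsilon)(1-3\varepsilon)\ge1-\varepsilon$, which is false. ∎

**Remark 2.** Equivalently, retaining the fraction $1-\eta$ of the offline exponent takes $(d+o(1))\,\eta^{-1}\ln(1/\eta)$ states as $\eta\to0$. Within the regular class, neither nonlinear dynamics nor a sliding window of fixed width changes even the leading constant.

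### E. Extension to the worst-case error

If the state equation is linear, regularity can be dropped.

**Proposition 5.** *Let $g$ and the resets be linear and continuous in $(x,y_t)$, and let $\hat\theta=h(t,x)$ with arbitrary $h$. Let $\bar\Gamma(t)$ be the supremum of $|\hat\theta(t;\theta',f)-\theta'|$ over $\|f\|_\infty\le1$ and over $\theta'$ in a small fixed neighbourhood of $\theta$. Then Theorems 1–3 hold for this class with $\bar\Gamma$ in place of $\Gamma$.*

*Proof.* The estimates in Theorem 1 are locally uniform in $\theta$. For the lower bounds it suffices to recover Proposition 3 when $\bar\Gamma\to0$. We use the Hahn–Banach argument of optimal recovery, due to Smolyak.

Let $\mathcal N_ty$ be the part of $x(t)$ that is linear in $y$, and suppose that $\mathcal N_t(\zeta^\top a-Gf)=0$. By (4), $\theta\mapsto\alpha$ is a local diffeomorphism. Let $a$ be small and $\|f\|_\infty\le1$. Then the unperturbed plant with coefficients $\alpha+a$ and the plant $\theta$ perturbed by $f$ give the same $x(t)$. Hence $|a|\le C\bar\Gamma(t)$. For large $t$, scaling gives $|a|\le C\bar\Gamma(t)\|f\|_\infty$ on the whole null space.

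The Hahn–Banach theorem now provides a matrix $P_t$ such that

$$
|a-P_t\mathcal N_t(\zeta^\top a-Gf)|\le C\bar\Gamma(t)\|f\|_\infty\qquad\text{for all }a,f .
$$

The proof of Proposition 3 applies to the vector measure that represents $P_t\mathcal N_t$. ∎

## V. Numerical Example

The example in [1] has $n=2$, input frequencies $3$ and $2\pi$, and perturbation frequencies $0$, $0.1\pi$ and $4$. Thus $\delta=1$ is admissible, and $\kappa\ge1/2$. For constant parameters in steady state, Theorem 1 gives the values below. They are computed from the formula and are not simulation results.

| Order $k$ | 5 | 8 | 16 | 40 | 400 |
|---|---|---|---|---|---|
| Fraction of $\kappa$, at least | 0.081 | 0.250 | 0.472 | 0.696 | 0.945 |
| Exponent, at least | 0.040 | 0.125 | 0.236 | 0.348 | 0.472 |

By Theorem 2, no regular estimator with four states has a summable gain. For comparison, the extension and averaging filters of [1] contain 40 states in this example.

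## VI. Conclusion and Further Research

For a steady-state plant with an input of $n$ sinusoids and a spectrally separated perturbation, the $1/t$ bound of [1] can be replaced by an exponential one. Among regular estimators this takes exactly $2n+1$ states. No finite order reaches the offline exponent, and the optimal relative loss is $(d+o(1))\ln k/k$.

Three questions remain open:

1. What is the exact value of $\kappa_k$ for a fixed $k>2n$?
2. What is the sharp exponent when the plant has an unknown transient? Proposition 2 gives only some positive exponent in that case.
3. What does alertness to parameter jumps cost? It is not improved here, since the windows grow in proportion to $t$.

## Supplementary Material

### Proof of Proposition 1

The function $M$ is even, nonnegative and subharmonic on $\mathbb C$, and $M(z)\le C|z|$. Its Riesz measure $\mu$ is carried by $E$ and has no atoms. The formulas of Jensen and Hadamard give

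$$
\mu([0,x])\le Cx,\qquad M(z)=\int_0^\infty\ell_z\,d\mu,\qquad \ell_z(x)=\ln|1-z^2/x^2| .
$$

Put $\gamma=(T-1)/2$ and $\vartheta(x)=\gamma\mu([0,x])$. Let $x_m\in E$ be the first point at which $\vartheta=m$, and let $P(z)=\prod_{m\ge1}(1-z^2/x_m^2)$. With braces denoting the fractional part, integration by parts gives, for nonreal $z$,

$$
\ln|P(z)|-\gamma M(z)=-\int_0^\infty\ell_z\,d\{\vartheta\}
=\int_0^\infty\{\vartheta(x)\}\operatorname{Re}\Big(\frac1{x-z}+\frac1{x+z}-\frac2x\Big)dx .
$$

Since $\{\vartheta(x)\}\le\min\{1,CTx\}$, this is $O(\ln(T(2+|z|)))$ for $|\operatorname{Im}z|\ge T^{-2}$. The same bound holds for $z\in S$. Indeed, $d\{\vartheta\}$ vanishes in the gaps, so there $\ell_z$ may be replaced by its linear interpolant.

Moreover, $|P(x+jy)|$ increases with $|y|$. It follows that:

- $P$ has exponential type at most $\gamma$ and polynomial growth on $\mathbb R$;
- $|P(z)|\le(T(2+|z|))^C$ within distance $3T^{-2}$ of $E$;
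- $|P(\omega_i)|\ge T^{-C}e^{H(\omega_i)T}$.

Define

$$
\hat K(z)=Q(jz)P(z)\hat\pi_0(z)e^{-j(a+\gamma)z}.
$$

Here the real polynomial $Q$, of degree less than $2n$, is fixed by requiring $\int K\zeta\,d\tau$ to be the $l$-th unit vector. Thus $Q(j\nu)=0$ for $\nu\in S\setminus\{\pm\omega_i\}$, and the coefficients of $Q$ are $O(T^Ce^{-H(\omega_i)T})$. By the Paley–Wiener theorem, $K$ is real, smooth and supported in $[a,a+T]$.

Let $\chi$ be a smooth cutoff on $\mathbb R$ that equals $1$ within $T^{-2}$ of $E$, vanishes beyond distance $2T^{-2}$, and satisfies $|\chi'|\le CT^2$. Let $K^\sharp$ have transform $\chi\hat K$. Since $w$ has spectrum in $E$, $\int Kw\,d\tau=\int K^\sharp w\,d\tau$. Finally, Cauchy's estimate gives

$$
\|K^\sharp\|_1\le C\,\|\chi\hat Ke^{ja\omega}\|_{W^{1,2}(\mathbb R)}\le T^Ce^{-H(\omega_i)T}. \qquad ∎
$$

### Proof of Proposition 4

Two standard facts are used.

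**F1** [14, Section 3.2]. A sequence of superharmonic functions on a domain, locally uniformly bounded below, has a subsequence that either tends to $+\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a superharmonic function. For superharmonic functions, convergence in $L^1_{\rm loc}$ implies convergence in $W^{1,1}_{\rm loc}$. By Fubini's theorem, a further subsequence then converges locally uniformly on almost every vertical line.

**F2.** If $v\ge0$ is superharmonic in $\mathbb C_+$, then $r^{-1}v(rz)\to c\operatorname{Im}z$ in $L^1_{\rm loc}$ for some $c\ge0$. Indeed, the Riesz–Herglotz representation writes $v$ as $c\operatorname{Im}z$ plus a Poisson integral and a Green potential. The last two terms vanish in the limit by dominated convergence.

*Step 1: combinations within a block.* For $F=F_m+\sum_{l<m}a_lF_l$ put

$$
A=1+\sum_l|a_l|,\qquad v_F=\frac{tU-\ln(|F|/A)}{\eta t}.
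$$

This function is superharmonic in $\Omega$, and it is nonnegative by Lemma 1. At the critical line $\nu$ that corresponds to the largest coefficient of $F$, we have $|F(\nu)|\ge A/d$ and $U(\nu)=\eta\kappa$. Along an admissible sequence, therefore,

$$
\min_{l\le d}v_F(\nu_l)\le\kappa+o(1). \tag{12}
$$

*Step 2: constructing a small combination.* Let $\Psi$ be analytic in $\mathbb C_+$ with $\operatorname{Re}\Psi=U$. The quotients in (1) for the functions $e^{-t\Psi}F_l$ are

$$
\phi_l=e^{-t\Psi}W_l/W_{l-1},\qquad |\phi_l|=e^{-\eta t(v_l-v_{l-1})}.
$$

Let $\Sigma\subset\mathbb C_+$ be a vertical segment with upper end $z^*$, on which $W_1,\dots,W_{m-1}$ have no zeros. Near $\Sigma$ define

$$
g_m=\phi_m,\qquad g_l(z)=\phi_l(z)\int_{z^*}^z\frac{g_{l+1}}{\phi_l}\,dz',\qquad l=m-1,\dots,1. \tag{13}
$$

Then $(\partial-\phi_l'/\phi_l)g_l=g_{l+1}$. By (1), $g_1$ and $e^{-t\Psi}F_m$ solve the same linear equation of order $m-1$. Its homogeneous solutions are spanned by $e^{-t\Psi}F_l$, $l<m$. Hence $e^{t\Psi}g_1$ is a combination $F$ as in Step 1, and

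$$
v_F\ge-\frac{\ln|g_1|}{\eta t}\quad\text{on }\Sigma. \tag{14}
$$

*Step 3: proof of S1.* Apply F1 to every component of the profile. Suppose that $m$ is the first index with $v_m\to+\infty$. Along a subsequence, $v_1,\dots,v_{m-1}$ stay bounded on some fixed vertical segment $\Sigma$. Then (13) and (14) give $\min_\Sigma v_F\to\infty$.

The segment has positive harmonic measure in $\Omega\setminus\Sigma$ at each $\nu_l$. So $v_F(\nu_l)\to\infty$ for every $l$, contrary to (12). Thus all components converge.

Any sequence in $\mathcal V$ can be approximated by the profiles of one admissible sequence, chosen diagonally. This proves compactness.

*Step 4: $c_m\ge0$.* The limits in S2 exist for some real $c_m$, by F1 and F2. The first identity in (1) writes $W_m/W_{m-1}$ as $F_m$ times $m-1$ factors $X_l'/X_l-W_l'/W_l$.

Each $X_l$ is the $l$-th Wronskian of a reordering of the block. By S1, applied also to these reorderings, each factor is $O(\eta t)$ in $L^1_{\rm loc}$. The positive part of the logarithm of its modulus is then $o(\eta t)$ in $L^1_{\rm loc}$. Since $|F_m|\le e^{tU}$, every limit profile satisfies $v_m\ge v_{m-1}$ almost everywhere. Hence $c_m\ge0$.

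*Step 5: $c_m\le1$.* Suppose that $m$ is the first index with $c_m>1$, so that $c_m>c_l$ for $l<m$. A diagonal choice gives an admissible sequence and scales $r\to\infty$ such that

$$
r^{-1}v_l(rz)\to(c_1+\dots+c_l)\operatorname{Im}z\quad\text{in }L^1_{\rm loc}
$$

for every $l$. By F1 we may assume that this convergence is locally uniform on a ray $\{x_0+jy:y>0\}$. Let $\Lambda\to\infty$ so slowly that $\Lambda\le r$ and the convergence is uniform for $1/\Lambda\le y\le\Lambda$.

Apply Step 2 on $\Sigma=\{r(x_0+jy):1/\Lambda\le y\le\Lambda\}$. On this segment

$$
|\phi_l|=\exp\{-\eta t(c_l\operatorname{Im}z+o(r))\}.
$$

Since $c_m>c_l$, the resulting bound on each integrand in (13) is largest at the lower end of the path. Downward induction gives

$$
|g_l|\le\exp\{-\eta t(c_m\operatorname{Im}z+o(r))\}.
$$

By (14), the function

$$
V(z)=c_m\operatorname{Im}z-r^{-1}v_F(rz),
$$

which is subharmonic in $\mathbb C_+$, is at most $o(1)$ on $\Sigma/r$.

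Consider the two quarter discs in $\mathbb C_+$ with centre $x_0$ and radius $\Lambda$. Because $v_F\ge0$, we have $V\le o(1)$ on their straight sides and $V\le c_m\Lambda$ on their arcs. The arcs have harmonic measure $O(\Lambda^{-2})$ at points with $|z|\le1$. Hence $V\le o(1)$ on the upper unit half-disc.

Using $v_F\ge0$ again, together with $H\le\max\{\operatorname{Im}z,0\}+C$, we obtain

$$
c_mH-v_F\le o(r)\ \text{ on }|z|=r,\qquad c_mH-v_F\le0\ \text{ on }E .
$$

The function $\operatorname{Re}(z^2)/r^2+2M(z)/r$ is harmonic in $\Omega$ and nonnegative on $E$. It is at least $1$ on $|z|=r$, because $M\ge|\operatorname{Im}z|$, and it is $O(1/r)$ on $S$. The maximum principle therefore gives

$$
v_F(\nu_l)\ge c_m\kappa-o(1)\qquad\text{for every }l .
$$

Since $c_m>1$, this contradicts (12). ∎
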